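# Version Space Compression Bounds Follow a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk certificate for empirical risk minimization must cover every hypothesis that fits the data. Such certificates can be computed from the size $k$ of the smallest subsample with the same version space as the data. For $N$ realizable samples, the best known bound in terms of $k$ is of order $k/N$. For classes of VC dimension $d$, a bound of order $d\log(k)/N$ is also known, but only when $k$ is measured on *half* of the sample. We determine what the full sample can certify, and the answer is neither of these. For every fixed $d$, and up to factors logarithmic in $k$, the optimal certificate at confidence $1-\delta$ is $\sqrt{k\log(1/\delta)}/N$ whenever $k$ is large compared with $\log(1/\delta)$. The lower bound comes from a boundary-crossing scan of the sample laid out on a forest. The upper bound shows that every VC class admits a scan with similar behaviour.

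## 1 Introduction

Many learning methods are specified only up to tie-breaking: they return some hypothesis that fits the data. A *risk certificate* for such a method has to hold for the whole *version space*, the set of hypotheses consistent with the sample. For a class of VC dimension $d$, the classical certificate is of order $d\log(N/d)/N$ [2]. It takes no account of the sample actually observed.

Sample compression provides a data-dependent alternative. The *version space compression set* is the smallest subsample that determines the same version space as the data. Its size $k$ was introduced in active learning [7] and selective classification [6], and it governs the label complexity of disagreement-based active learning [14]. Two kinds of certificate are built on it.

First, this compression is *stable* [3], or *preferent* [4]. Hanneke and Kontorovich [9] deduce that the region where consistent hypotheses disagree has probability $O(k/N)$. Every consistent hypothesis therefore has risk $O(k/N)$. The argument makes no use of the VC dimension.

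Second, they use the VC dimension to obtain an exponentially better dependence, $O(d\log(k'/d)/N)$. Here $k'$ is the compression size of the *first half* of the sample. This refines a bound of Hanneke [8], which takes a maximum over all prefixes. Prefix-based quantities depend on the order of the data, as Hanneke and Xu [10] point out. They can also be far larger than $k$, because the compression size is not monotone in the sample.

The two results leave an exponential gap:

<p align="center"><i>What risk does the compression size of the full sample certify in a VC class?</i></p>

We show that the answer grows as $\sqrt{k}$. The logarithmic bound of [9] is false for the full sample, already in VC dimension one. The linear bound can be improved quadratically in $k$ for every class of finite VC dimension.

Paccagnan and Tirlea [13] prove that the preferent compression bound of [4] is tight. Their proof has two ingredients, and both have analogues here. One is a scan of the sample that stops when a counting process crosses a boundary. We lay such a scan out on a forest, where it becomes the version space compression of a class of VC dimension one. The other is a descent from $N$ samples to $m<N$ samples, along which an empty region of probability $\varepsilon$ costs $(1-\varepsilon)^{N-m}$. Our upper bound also compares two sample sizes, by hiding about $N/\sqrt{k}$ samples. This is enough to penalize hypotheses of large risk, yet too little for a short scan to detect.

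**Organization.** Section 2 gives the definitions and the existing bounds. Section 3 contains the main theorem, the lower bound construction and a proof sketch. Section 4 gives the proofs, with two steps deferred to the Appendix.

## 2 Preliminaries: Version Spaces, Compression, and Risk Certificates

Let $\mathcal H$ be a class of binary classifiers of VC dimension at most $d$, where $d\ge1$, and let $h^*\in\mathcal H$ be the target. The dataset $D$ consists of i.i.d. points $z_1,\dots,z_N\sim\mathbb P$ labelled by $h^*$, and $D_m$ denotes its first $m$ elements. The risk of $h$ is $\mathrm{er}(h)=\mathbb P\{h(z)\ne h^*(z)\}$. We assume that all random quantities are measurable. We write $\operatorname{Log}x=\ln\max\{x,e\}$ and $\lambda=\operatorname{Log}(1/\delta)$.

### 2.1 Version spaces and their compression

**Definition 1 (Version space).** The version space $\mathrm{VS}(D)$ is the set of $h\in\mathcal H$ that agree with $h^*$ on $D$. The disagreement region $\mathrm{DIS}(D)$ is the set of points at which two members of $\mathrm{VS}(D)$ differ.

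**Definition 2 (Compression).** The compression $c(D)$ is a smallest subset of $D$ such that $\mathrm{VS}(c(D))=\mathrm{VS}(D)$.

If ties are broken by a fixed order, then $c(V)=c(D)$ whenever $c(D)\subseteq V\subseteq D$. This is the preference property.

### 2.2 Worst-case risk and existing bounds

**Definition 3 (Worst-case risk).** $W(D)=\sup\{\mathrm{er}(h):h\in\mathrm{VS}(D)\}$.

A certificate is a non-decreasing function $\varepsilon(\cdot)$, depending on $d,N,\delta$, such that $W(D)\le\varepsilon(|c(D)|)$ with probability at least $1-\delta$. This must hold for every class of VC dimension at most $d$, every target and every distribution. The known bounds are as follows.

**Proposition 1.** *There is a universal constant $C_0\ge1$ such that each of the following holds with probability at least $1-\delta$.*

- (a) [2] $\;N\,W(D)\le C_0\big(d\operatorname{Log}(N/d)+\lambda\big)$.
- (b) [9, Thm 4] $\;N\,W(D)\le N\,\mathbb P(\mathrm{DIS}(D))\le C_0\big(|c(D)|+\lambda\big)$.
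- (c) [9, Thm 5] $\;N\,W(D)\le C_0\big(d\operatorname{Log}(|c(D_{\lfloor N/2\rfloor})|/d)+\lambda\big)$.

The first inequality in (b) always holds, since $\mathrm{DIS}(D)$ is the union of the error regions of all consistent hypotheses. Our question is how much of this union a single error region can occupy.

## 3 Main result: The optimal certificate grows as a square root

**Theorem 1.** *There is a universal constant $C$ with the following properties.*

*(a) For every class of VC dimension at most $d$, every target, every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
W(D)\le\frac CN\Big(d^{5/2}\operatorname{Log}^3(k)\,\sqrt{k\lambda}+\lambda\Big),\qquad k=|c(D)|.
$$

*(b) Let $\delta\le1/4$ and $k\ge C(d+\lambda)$. There is a finite class of VC dimension at most $d$ such that, for every sufficiently large $N$, some target and distribution satisfy*

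$$
\mathbb P\Big\{|c(D)|\le k\ \text{ and }\ W(D)\ge\frac{\sqrt{k(d+\lambda)}}{CN}\Big\}>\delta .
$$

By (b), every certificate has $\varepsilon(k)\ge\sqrt{k(d+\lambda)}/(CN)$ for large $N$. Hence the exponent $1/2$ is optimal for both $k$ and $\lambda$, in every fixed dimension. In particular, $D_{\lfloor N/2\rfloor}$ cannot be replaced by $D$ in Proposition 1(c).

We do not determine the optimal powers of $d$ and $\operatorname{Log}k$, and our constants are far too large for numerical use. Proposition 1(a) shows that a restriction to large $N$ is necessary in (b).

The lower bound uses the following class.

**Construction 1.** Fix integers $a,m\ge2$ and $g\ge1$. Take a forest with $m$ levels and $a$ roots, in which every node above the last level has two children. A *path* is either empty or runs from a root down to some node. The domain consists of $g$ disjoint copies of this forest and one extra point. A hypothesis is the indicator of a union of paths, one in each copy, and the target is $h^*=0$. Each node has probability $(\ln2)/N$, and the extra point carries the remaining mass.

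Call a node *reached* if none of its strict ancestors is sampled. The reached nodes of a copy are found by a scan. Put the roots in a queue and inspect its nodes in order. Delete each inspected node, and append its two children if it is unsampled.

This scan mirrors that of [13]. There, every sample that passes its threshold extends the region to be inspected. Here the region is extended by every node found empty, as a version space requires.

**Proof sketch.** In Construction 1 the queue length is a simple random walk. It stays within a strip of width $\sqrt{k/\lambda}$ for $k$ steps with probability $e^{-O(\lambda)}$. A scan this narrow must go down $\sqrt{k\lambda}$ levels, and it then exhibits a long unsampled path. The same trade-off between height and width is familiar for critical branching processes [1].

A general class comes with no forest, so for the upper bound we manufacture the scan. We condition on the failure of the certificate and track the posterior law of a bad error region. At each round we inspect points in proportion to their posterior probability of belonging to that region.

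We run this scan on two inputs. The first is the sample with a small fraction of its points hidden. The bad region must also avoid the hidden points, so the scan can locate only a small part of it, and the posterior is spread out in most rounds. The second input is the full sample, which a short scan cannot tell from the first. The posterior is then spread out on the full sample too. The compression set must exclude most of the regions that this posterior proposes, so it spends many points per round. The comparison can break down only if the scan finds evidence of the conditioning, and the total evidence is limited by the logarithm of the inverse failure probability.

That few queries cannot detect a small change of density underlies the inequality of O'Donnell and Servedio [12], and is used in entropic form in [5]. Drawing a competing set from a posterior is also the device behind the proof of the spread lemma in [11].

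## 4 Proof of the main result

### 4.1 Proof of Theorem 1(a)

We work in a finite model with independent inclusions. Appendix B transfers the result to i.i.d. samples.

Fix integers $d,k\ge1$ and set

$$\Delta=d\ln(2000k^3).$$

Let $X$ be a finite set. Let $\mathcal E$ be a family of subsets of $X$, thought of as error regions, that contains $\emptyset$ and has VC dimension at most $d$. A *$\rho$-random* subset of a set includes each of its points independently with probability $\rho$. Fix $p\in(0,1/2]$, let $\mathsf P$ be the law of a $p$-random set $S\subseteq X$, and put $\mu(A)=p|A|$.

A *witness* for $S$ is a triple $(E,B,U)$ of subsets of $X$ such that

- $E\in\mathcal E$ and $E\cap S=\emptyset$;
- $B\subseteq S$, $|B|\le k$ and $\mu(U)\le k$;
- every $F\in\mathcal E$ disjoint from $B$ is contained in $U$.

Here $B$ plays the role of the compression and $U$ that of the disagreement region. Note that $E\subseteq U$, so $\mu(E)\le k$.

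**Proposition 2.** *For every $\ell\ge1$,*

$$
\mathsf P\big\{S\text{ has a witness with }\mu(E)>10^8\Delta^{5/2}\sqrt{k\ell}\big\}\le e^{-\ell}.
$$

The event is empty if $\Delta>k$ or $\ell>k$, so we assume $\Delta,\ell\le k$.

We use the following form of the $\varepsilon$-net theorem, proved in Appendix A.

**Lemma 1.** *Let $T$ be a $\rho$-random subset of $A\subseteq X$, and let $G=\rho\max\{|F\cap A|:F\in\mathcal E,\ F\cap T=\emptyset\}$. Then $\mathbb E\,2^G\le(1+2\rho|A|)^d$.*

An *exploration* is a procedure that uses coins independent of $S$ and runs in rounds. In each round it chooses a set $H$ with $\mu(H)\le8k^2$, based on its coins and earlier observations, and observes $S\cap H$. Its *record* consists of the coins and the observations. We write $R$ for the union of the chosen sets. Under $\mathsf P$, given the record, $S\setminus R$ is a $p$-random subset of $X\setminus R$.

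Given another law $\mathsf Q$ for $S$, let $I$ be the Kullback–Leibler divergence of the record under $\mathsf Q$ from the record under $\mathsf P$. For every function $f$ of the record, the Donsker–Varadhan inequality gives

$$
\mathbb E_{\mathsf Q}f\le I+\ln\mathbb E_{\mathsf P}e^f. \tag{1}
$$

The next lemma is the core of the proof. A short exploration must gather evidence for $\mathsf Q$, find many points of $B$, or uncover almost all of $E$.

**Lemma 2.** *Let $\kappa\ge1$, and let $\mathsf Q$ be a law for $S$ with a witness $(E,B,U)$ assigned to each set in its support. Then some exploration with at most $2300\,\Delta^{3/2}\sqrt\kappa$ rounds satisfies*

$$
200\,I+\frac6\kappa\,\mathbb E_{\mathsf Q}|B\cap R|+6\,\mathsf Q\{\mu(E\setminus R)<1\}\ge1. \tag{2}
$$

*Proof.* Set

$$
K=20\kappa\Delta,\qquad \eta=\frac1{10\sqrt K},\qquad r=\Big\lceil\frac{50\Delta}\eta\Big\rceil,\qquad \alpha=\frac\kappa r .
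$$

Then $r\le2300\,\Delta^{3/2}\sqrt\kappa$ and $\eta r\le51k$. Let $O$ be an independent $\eta$-random subset of $X$, and call $S^-=S\setminus O$ the *thinned sample*.

**The scan.** The scan receives an input $T\subseteq X$. Before round $i$ it has read $T$ on a set $A_i$, starting from $A_1=\emptyset$. Rounds $i=1,\dots,r$ proceed as follows.

1. Let $\nu_i$ be the $\mathsf Q$-law of $E$ conditional on $S^-\cap A=T_0$, evaluated at $A=A_i$ and $T_0=T\cap A_i$. If this condition has probability zero, let $\nu_i$ be the point mass at $\emptyset$. Put $q_i(x)=\nu_i\{F:x\in F\}$.
2. Define the heavy, saturated and light points by
$$
H_i=\{x\notin A_i:q_i(x)\ge1/(8k)\},\qquad Z_i=\{x\in H_i:\alpha q_i(x)\ge1\},\qquad L_i=X\setminus(A_i\cup H_i).
$$
3. Form $A_{i+1}$ by adding each $x\in H_i$ to $A_i$ with probability $\min\{1,\alpha q_i(x)\}$, using fresh coins. Read $T$ on the added points.

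Write $A_*=A_{r+1}$. The *view* of the scan consists of the coins used so far in step 3 and the answers read so far. It does not include $O$.

Every set in the support of $\nu_i$ belongs to $\mathcal E$, avoids $T\cap A_i$, and has mass at most $k$. The last property gives $\mu(H_i)\le8k^2$. Observing all of $S\cap H_i$ in round $i$ therefore defines two explorations: the *thinned run*, with $T=S^-$ and $O$ among the coins, and the *full run*, with $T=S$. In both, $R=\bigcup_iH_i\supseteq A_*$, and the view is a function of the record.

If either run has $I\ge1/200$, then (2) holds. Assume that neither does. Define

$$
b_i=\nu_i\{F:\mu(F\cap L_i)<1\},\qquad u_i=\sum_{x\in Z_i\cap T}q_i(x),
$$

and the following function of the final view, with values in $[0,1]$:

$$
\psi=\begin{cases}1&\text{if }\mu(A_*)>K,\\[2pt] \frac1r\sum_{i=1}^r\min\{1,b_i+u_i\}&\text{otherwise.}\end{cases}
$$

We bound $\psi$ from above in the thinned run, bound it from below in the full run, and then compare the runs.

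**Part (i): the thinned run.** Given the coins of the scan, its view before round $i$ is specified by an event of the form $S^-\cap A=T_0$. Hence, under $\mathsf Q$, $\nu_i$ is the conditional law of $E$ given that view.

Under $\mathsf P$, given the same view, $S\cap H_i$ is a $p$-random subset of $H_i$, because $H_i$ is disjoint from $A_i$. The corresponding variable $G$ of Lemma 1 is a function of the record and has $\mathbb E_{\mathsf P}2^G\le e^\Delta$. Under $\mathsf Q$ we have $G\ge\mu(E\cap H_i)$. Thus (1) gives

$$
\mathbb E_{\mathsf Q}\sum_{x\in H_i}p\,q_i(x)=\mathbb E_{\mathsf Q}\,\mu(E\cap H_i)\le\frac{I+\Delta}{\ln2}\le2\Delta .
$$

It follows that $\mathbb E_{\mathsf Q}\,\mu(A_*)\le2\alpha r\Delta=K/10$, and so

$$
\mathsf Q\{\mu(A_*)>K\}\le1/10. \tag{3}
$$

Next we use the hidden points. Under $\mathsf P$, given the final view, the points of $A_*\setminus S^-$ belong to $S$ independently with probability

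$$
\rho=\frac{p\eta}{1-p+p\eta}\in[p\eta,2p\eta].
$$

We have $2\rho|A_*|\le4\eta r\cdot8k^2\le1632k^3$. Lemma 1, applied on $A_*\setminus S^-$, again yields a function $G$ of the record with $\mathbb E_{\mathsf P}2^G\le e^\Delta$. Under $\mathsf Q$ the set $E$ avoids $S$, so $G\ge\eta\,\mu(E\cap A_*)$. By (1),

$$
\mathbb E_{\mathsf Q}\,\mu(E\cap A_*)\le2\Delta/\eta .
$$

Let $s_i=\sum_{x\in Z_i}p\,q_i(x)$. Every saturated point is read at once, so the $Z_i$ are disjoint subsets of $A_*$. Therefore

$$
\mathbb E_{\mathsf Q}\sum_is_i=\sum_i\mathbb E_{\mathsf Q}\,\mu(E\cap Z_i)\le2\Delta/\eta .
$$

Under $\mathsf P$, the conditional mean of $e^{u_i}$ given the view before round $i$ is at most $\prod_{x\in Z_i}\big(1+p(e^{q_i(x)}-1)\big)\le e^{2s_i}$. Hence $\mathbb E_{\mathsf P}\exp\sum_i(u_i-2s_i)\le1$, and (1) gives

$$
\mathbb E_{\mathsf Q}\sum_iu_i\le I+4\Delta/\eta\le5\Delta/\eta\le r/10. \tag{4}
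$$

Finally, put $\xi=\mathsf Q\{\mu(E\setminus R)<1\}$ for this run. Since $L_i\supseteq X\setminus R$, we have $\mathbb E_{\mathsf Q}b_i=\mathsf Q\{\mu(E\cap L_i)<1\}\le\xi$. Together with (3) and (4), this gives

$$
\mathbb E_{\mathsf Q}^{\rm thin}\psi\le\xi+1/5. \tag{5}
$$

**Part (ii): the full run.** Fix $S$ in the support of $\mathsf Q$, its witness, and the view before round $i$. Draw $F\sim\nu_i$. By the definition of a witness, either $F\subseteq U$ or $F$ meets $B$. So at least one of the following occurs.

- $\mu(F\cap L_i)<1$. This has probability $b_i$.
- $\mu(F\cap U\cap L_i)\ge1$. By Markov's inequality this has probability at most $\mu(U)/(8k)\le1/8$.
- $F$ meets $B$. This cannot happen within $A_i$, because $F$ avoids $S\cap A_i$. It happens within $L_i$ with probability at most $|B|/(8k)\le1/8$, and within $Z_i$ with probability at most $u_i$. It happens within $H_i\setminus Z_i$ with probability at most
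$$
v_i=\sum_{x\in B\cap(H_i\setminus Z_i)}q_i(x).
$$

Consequently $\min\{1,b_i+u_i\}\ge3/4-v_i$.

The coins of round $i$ are independent of $S$ and of the past. Hence $\alpha v_i$ is the conditional expected number of points of $B\cap(H_i\setminus Z_i)$ read in that round. No point is read twice, so $\alpha\,\mathbb E_{\mathsf Q}\sum_iv_i\le\mathbb E_{\mathsf Q}|B\cap R|$. Putting $\beta=\mathbb E_{\mathsf Q}|B\cap R|/\kappa$ for this run, and using $\alpha r=\kappa$, we obtain

$$
\mathbb E_{\mathsf Q}^{\rm full}\psi\ge3/4-\beta. \tag{6}
$$

**Part (iii): comparison.** By Pinsker's inequality, replacing $\mathsf Q$ by $\mathsf P$ changes the mean of $\psi$ by at most $\sqrt{I/2}\le1/20$ in each run.

Now let the scan read its points one at a time, padding the list of answers with independent bits of the same law when it finishes. Under $\mathsf P$ the answers are i.i.d. and independent of the coins of step 3. Their mean is $p$ in the full run and $p(1-\eta)$ in the thinned run. In both runs, $\psi$ is the same function of those coins and of the first $\lfloor K/p\rfloor$ answers, since reading more points forces $\psi=1$.

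The divergence per answer is at most $(p\eta)^2/(p(1-p))\le2p\eta^2$. By Pinsker's inequality again,

$$
\big|\mathbb E_{\mathsf P}^{\rm full}\psi-\mathbb E_{\mathsf P}^{\rm thin}\psi\big|\le\eta\sqrt K=1/10 .
$$

Combining this with (5) and (6) gives $3/4-\beta\le\xi+2/5$. Hence $\beta\ge1/6$ or $\xi\ge1/6$, and the corresponding run satisfies (2). ∎

*Proof of Proposition 2.* Let $t=10^8\Delta^{5/2}\sqrt{k\ell}$, and suppose that the event has probability greater than $e^{-\ell}$. Let $\mathsf Q$ be $\mathsf P$ conditioned on it, and assign to each $S$ in the event a witness with $\mu(E)>t$. Then $\mathrm{KL}(\mathsf Q\|\mathsf P)<\ell$.

We apply Lemma 2 in $J=\lceil412\ell\rceil$ successive phases, with $\kappa=k/\ell$. Suppose the earlier phases have revealed $S\cap R_0$. The next phase uses the ground set $X\setminus R_0$, the conditional law $\mathsf Q(\cdot\mid S\cap R_0)$, and the family

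$$
\{F\setminus R_0:F\in\mathcal E,\ F\cap S\cap R_0=\emptyset\}.
$$

This family contains $\emptyset$ and has VC dimension at most $d$. The triple $(E\setminus R_0,B\setminus R_0,U\setminus R_0)$ is a witness for $S\setminus R_0$ with respect to it, so the lemma applies.

Let $R$ now be the union of the sets chosen in all phases. We average (2) over the past and sum over the phases. By the chain rule, the divergences add up to that of the whole record, which is less than $\ell$. The phases reveal disjoint sets, so they find at most $k$ points of $B$ in total. The event in the third term of (2) implies $\mu(E\setminus R)<1$ for the final $R$. Therefore

$$
J\le200\ell+6\ell+6J\,\mathsf Q\{\mu(E\setminus R)<1\}.
$$

The last probability is thus at least $1/12$, and

$$
\mathbb E_{\mathsf Q}\,\mu(E\cap R)\ge(t-1)/12. \tag{7}
$$

On the other hand, the total number of rounds is $n\le2300J\Delta^{3/2}\sqrt{k/\ell}\le10^6\Delta^{3/2}\sqrt{k\ell}$. Let $G_j$ be the variable of Lemma 1 for the set newly revealed in round $j$. Under $\mathsf P$, its conditional mean satisfies $\mathbb E_{\mathsf P}[2^{G_j}\mid\text{past}]\le e^\Delta$, so $\mathbb E_{\mathsf P}2^{\sum_jG_j}\le e^{n\Delta}$. Under $\mathsf Q$ we have $\mu(E\cap R)\le\sum_jG_j$. By (1),

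$$
\mathbb E_{\mathsf Q}\,\mu(E\cap R)\le2(\ell+n\Delta).
$$

With (7), this gives $t\le1+24\ell+24n\Delta<10^8\Delta^{5/2}\sqrt{k\ell}$, a contradiction. ∎

### 4.2 Proof of Theorem 1(b)

We analyse Construction 1 in three parts: the class, the scan, and the choice of parameters.

**Part (i): the class.** No two nodes of one copy are shattered. If one is an ancestor of the other, no path contains only the descendant. Otherwise no path contains both. Hence the VC dimension is at most $g$.

A path that contains a sampled node contains a first one, and that node is reached. So the reached sampled nodes determine the version space, and $|c(D)|$ is at most the number of reached nodes.

If a node at level $m$ is reached, its $m-1$ ancestors form an unsampled path. If this happens in $j$ copies, then

$$
W(D)\ge j(m-1)(\ln2)/N .
$$

As $N\to\infty$, the sample counts at the finitely many nodes converge in law to independent Poisson variables of mean $\ln2$. It therefore suffices to obtain a probability strictly greater than $\delta$ when the nodes are sampled independently with probability $1/2$.

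**Part (ii): the scan.** Extend one copy to infinite depth, and let $Y_s$ be the queue length after $s$ inspections. Until the queue empties, $Y_s$ is a simple symmetric random walk started at $a$. Let $\mathcal G$ be the event that $0<Y_s<2a$ for all $s\le2am$.

The function $y\mapsto\sin(\pi y/2a)$ vanishes at $0$ and $2a$, equals one at $a$, and is multiplied in expectation by $\cos(\pi/2a)$ at each step. Since it is at most one, and $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$,

$$
\mathbb P(\mathcal G)\ge\cos(\pi/2a)^{2am}\ge e^{-5m/a}. \tag{8}
$$

When the scan begins a level, the queue consists exactly of the reached nodes of that level. On $\mathcal G$, induction shows that each of the levels $1,\dots,m$ has between $1$ and $2a$ reached nodes. Thus the copy has at most $2am$ reached nodes, and level $m$ is reached.

**Part (iii): the parameters.** Since $\delta\le1/4$, we have $\lambda=\ln(1/\delta)$. We take $C$ large enough for the rounding below.

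If $\lambda\ge d$, choose

$$
g=1,\qquad a=\big\lceil\sqrt{k/\lambda}\big\rceil,\qquad m=\big\lfloor\sqrt{k\lambda}/10\big\rfloor .
$$

Then $2am\le k$ and $m-1\ge\sqrt{k\lambda}/20$. By (8), with probability at least $e^{-\lambda/2}>\delta$ we have $|c(D)|\le k$ and $N\,W(D)\ge(\ln2)\sqrt{k\lambda}/20$.

If $\lambda<d$, choose

$$
g=d,\qquad a=\big\lceil\sqrt{k/d}\big\rceil,\qquad m=\big\lfloor\sqrt{k/d}/40\big\rfloor .
$$

By (8), each copy reaches level $m$ with probability at least $7/8$. By Markov's inequality, at least half of the copies do so with probability at least $3/4$. Each level of each copy has $a$ reached nodes in expectation, so the expected total is $dam\le k/20$. Hence, with probability at least $3/4-1/20>\delta$, we have $|c(D)|\le k$ and

$$
N\,W(D)\ge\frac d2(m-1)\ln2\ge\frac{\ln2}{160}\sqrt{kd}.
$$

In both cases the bound is at least a constant multiple of $\sqrt{k(d+\lambda)}$. ∎

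## A Proof of Lemma 1

This is the classical double-sample argument. Let $T'$ be an independent copy of $T$, and let $F$ attain the maximum defining $G$. Then

$$
\mathbb E\big[2^{|F\cap T'|}\mid T\big]=(1+\rho)^{|F\cap A|}\ge2^G .
$$

Let $\mathcal T$ be the family of traces of $\mathcal E$ on $T\cup T'$. Since $F\cap T'$ is such a trace and avoids $T$,

$$
\mathbb E\,2^G\le\mathbb E\sum_{F_0\in\mathcal T}2^{|F_0|}\,\mathbf 1\{F_0\cap T=\emptyset\}.
$$

Given $T\cup T'$, its points lie outside $T$ independently with probability $(1-\rho)/(2-\rho)\le1/2$. Each summand therefore has conditional mean at most one. By the Sauer–Shelah lemma,

$$
\mathbb E\,2^G\le\mathbb E|\mathcal T|\le\sum_{j=0}^d\mathbb E\binom{|T\cup T'|}{j}\le\sum_{j=0}^d\frac{(2\rho|A|)^j}{j!}\le(1+2\rho|A|)^d .\qquad∎
$$

## B From the finite model to i.i.d. samples

Let $C_1=\max\{2\cdot10^8,\,2C_0\}$. For an integer $k\ge1$ and a real $\ell\ge1$, put $t=C_1\Delta^{5/2}\sqrt{k\ell}$, with $\Delta=d\ln(2000k^3)$ as before, and define

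$$
\mathcal A_{k,\ell}=\big\{|c(D)|\le k,\quad N\,\mathbb P(\mathrm{DIS}(D))\le k/2,\quad N\,W(D)>t\big\}.
$$

We first show that

$$
\mathbb P(\mathcal A_{k,\ell})\le e^{-\ell}. \tag{9}
$$

The event is empty if $\ell>k$, so assume $\ell\le k$.

**Step 1: the case $N<4k^2$.** By Proposition 1(a), with probability at least $1-e^{-\ell}$,

$$
N\,W(D)\le C_0(\Delta+\ell)\le t .
$$

This proves (9) in this case.

**Step 2: the case $N\ge4k^2$.** Extend $D$ to an i.i.d. pool $z_1,\dots,z_M$ with $M\ge2N$. Set $X=\{1,\dots,M\}$ and $p=N/M$. For $h\in\mathcal H$ let $E_h=\{i:h(z_i)\ne h^*(z_i)\}$. The family $\mathcal E=\{E_h:h\in\mathcal H\}$ contains $\emptyset$ and has VC dimension at most $d$. Draw $N'\sim\mathrm{Bin}(M,p)$ independently, and let $S=\{1,\dots,N'\}$.

Let $\mathcal W_M$ be the event that $S$ has a witness with $\mu(E)>t$. By exchangeability of the pool, its probability is unchanged if $S$ is replaced by a $p$-random subset independent of the pool. Conditioning on the pool and applying Proposition 2 with $\ell+3\le4\ell$ in place of $\ell$ gives

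$$
\mathbb P(\mathcal W_M)\le e^{-\ell-3}.
$$

Now fix $D\in\mathcal A_{k,\ell}$, and choose $h\in\mathrm{VS}(D)$ with $N\,\mathrm{er}(h)>t$. Let $B$ index $c(D)$, and let $U=\{i:z_i\in\mathrm{DIS}(D)\}$. A member of $\mathcal E$ disjoint from $B$ comes from a hypothesis in $\mathrm{VS}(D)$, so it is contained in $U$. By the law of large numbers, $\mu(E_h)>t$ and $\mu(U)\le k$ with probability tending to one as $M\to\infty$.

The variable $N'$ has median $N$ and variance at most $N$. Hence $N\le N'\le N+2\sqrt N$ with probability at least $1/4$. Given this, $B\subseteq S$. Moreover, since $\mathrm{er}(h)\le k/(2N)$, the set $E_h$ avoids $S$ with probability at least $1-k/\sqrt N\ge1/2$.

So $(E_h,B,U)$ is a witness with $\mu(E_h)>t$, with conditional probability at least $1/8-o(1)$. By Fatou's lemma,

$$
\mathbb P(\mathcal A_{k,\ell})/8\le\liminf_{M\to\infty}\mathbb P(\mathcal W_M)\le e^{-\ell-3},
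$$

which proves (9).

**Step 3: all compression sizes at once.** Let $\ell_k=\ln(4k^2/\delta)$. By (9), the union of the events $\mathcal A_{k,\ell_k}$ over $k\ge1$ has probability at most $\delta/2$. By Proposition 1(b), outside a further event of probability at most $\delta/2$,

$$
N\,\mathbb P(\mathrm{DIS}(D))\le2C_0\big(|c(D)|+\lambda\big).
$$

Suppose that neither exceptional event occurs. If $|c(D)|<\lambda$, then $N\,W(D)\le4C_0\lambda$.

Otherwise take $k=\lceil8C_0|c(D)|\rceil$. The first two conditions of $\mathcal A_{k,\ell_k}$ hold, so the third fails:

$$
N\,W(D)\le C_1\Delta^{5/2}\sqrt{k\ell_k}.
$$

Here $\Delta=O(d\operatorname{Log}|c(D)|)$ and $\ell_k=O(\lambda\operatorname{Log}|c(D)|)$, with universal constants. This proves Theorem 1(a). ∎
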